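\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\textbf{Sharp Instance-Wise Lower Bounds for Douglas-Rachford Algorithmic Structures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the string-averaging (SA-DR) and block-iterative (BI-DR) Douglas-Rachford algorithms of Censor and Mansour can gain over projection methods. For a consistent convex feasibility problem in Hilbert space, let $\kappa$ be the distance from the initial point to the intersection, divided by its largest distance to an individual set. On every problem, string-averaged projections and the cyclic Douglas-Rachford algorithm need at least of the order of $\kappa^{2}$ sequential steps to halve the distance to the intersection. We prove that SA-DR needs at least $(\kappa/12)^{4/3}$ such steps on every problem, even with varying strings and weights. For fixed weights and fixed strings of length at least two we find the sharp exponent. It is $4/3$ if the strings fall into two groups with no common index, and $2$ otherwise. The exponent $4/3$ is attained by polyhedral cones with a common interior point in dimension at most five. For BI-DR with disjoint blocks of size at least two, the sharp exponent is $1$, $4/3$ or $2$, according to the weights and the number of blocks.
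\end{abstract}

\section{Introduction}

\textbf{Contribution of this paper.} Let $C_{i}$, $i\in I:=\{1,2,\ldots,m\}$, be nonempty closed convex subsets of a real Hilbert space $\HH$. The convex feasibility problem (CFP) asks for a point of $C:=\bigcap_{i\in I}C_{i}$. Censor and Mansour \cite{cm16} placed the two-set Douglas-Rachford (DR) operator inside the structures of String-Averaging Projections (SAP) \cite{ceh01} and Block-Iterative Projections (BIP) \cite{ac89}. They proved that the resulting SA-DR and BI-DR algorithms converge strongly when $\operatorname{int}C\neq\emptyset$. They also suggested that SA-DR may be computationally useful because its two ingredients, SAP and the cyclic DR algorithm \cite{bt14}, are.

We ask whether the combination can be substantially faster than both ingredients, and by how much. A worst-case bound cannot answer this, since it says nothing about favorable problems. We need lower bounds that hold on \emph{every} problem. Put
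\begin{equation}
\delta(x):=\max_{i\in I}d(x,C_{i}),\qquad\kappa(x):=\frac{d(x,C)}{\delta(x)}\quad(C\neq\emptyset,\ x\notin C),
\end{equation}
and count the iterations needed to halve the distance to $C$ from an initial point $x^{0}$, as a function of $\kappa=\kappa(x^{0})$. For SAP and BIP without over-relaxation, and for cyclic DR, this number is always at least of order $\kappa^{2}$. Assuming throughout that strings and blocks have at least two indices, we prove the following.
\begin{enumerate}
\item On every problem, SA-DR needs at least $(\kappa/12)^{4/3}$ sequential DR steps, however its strings and weights are chosen or varied (Theorem \ref{thm:34}).
\item Fix any weights and any strings that fall into two groups with no common index, such as $(1,2)$ and $(3,4)$. Then the exponent $4/3$ is attained, with $\operatorname{int}C\neq\emptyset$ (Theorem \ref{thm:example}). On these problems SA-DR halves the distance from \emph{every} initial point in $O(h)$ iterations, where $h$ is arbitrarily large, while from some initial point SAP, BIP and cyclic DR all need at least of the order of $h^{3/2}$. No larger gain over cyclic projections is possible (Corollary \ref{cor:gain}).
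\item For all other fixed strings the lower bound rises to order $\kappa^{2}$ (Theorem \ref{thm:connected}). The same holds for the averaged DR algorithm of \cite{bt14}.
\end{enumerate}
Theorem \ref{thm:all} lists the sharp exponent for every such SA-DR scheme, for every BI-DR scheme with disjoint blocks, and for the $m$-set-DR algorithm of \cite{cm16}.

\textbf{The framework.} The analysis in \cite{cm16} rests on strong quasi-nonexpansiveness, which controls the distance to a solution. We control instead the distance to the initial point. This produces error terms proportional to $\delta(x^{0})$. Every string in \cite{cm16} ends with a DR step from its last set back to its first, and this makes the error terms cancel in part. The part that survives is responsible for the exponent $4/3$.

\textbf{Current literature.} Upper bounds for these and related algorithms under regularity assumptions appear in \cite{bb96,bnp15,blt17}, and further structures with $r$-set operators in \cite{acg19}. Exact rates of the two-set DR algorithm are known for subspaces \cite{bbnpw14} and for a line and an epigraph \cite{bdnp16}. Luke, Teboulle and Thao \cite{ltt20} showed that regularity is necessary for linear convergence of fixed point iterations, and gave a lower complexity bound for alternating projections. For the algorithms studied here, nonexpansiveness alone yields a lower bound of order $\kappa$.

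The closest earlier work is that of Borwein and Tam \cite{bt14,bt15}. They observed that cyclic DR coincides with cyclic projections when started in the first set. This yields the exponent $2$ for a single string, see Subsection \ref{sub:special}. The argument does not extend to strings with different first sets, because averaging takes the iterate out of those sets. Our inequality (\ref{eq:bt}) is essentially \cite[Lemmas 2.5 and 2.6]{bt15}.

Our estimates of $\nm{x^{k}-x^{0}}$ do not require $C\neq\emptyset$. For a fixed SA-DR scheme, the estimate $o(k)$ follows from \cite{bt15} and the zero displacement theorems of \cite{b03,bm20}. Quantitative versions of such theorems for compositions are due to Kohlenbach \cite{k19} and Sipo\c{s} \cite{s20}. We obtain $O(\delta(x^{0})k^{3/4})$, and $3/4$ is the least exponent for which the constant can be independent of the sets. We know of no earlier occurrence of this exponent for the motion of these algorithms, and of no earlier proof that SA-DR can outperform both of its ingredients by a power of $\kappa$.

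\textbf{Computational meaning.} The lower bounds apply to every problem. The problems that attain them are built for the given strings and weights, and we make no claim about typical data. For the choice of strings, the results say that linking all of them by overlaps removes the possibility of an exponent below $2$.

\textbf{Structure of the paper.} Section \ref{sec:prelim} fixes the notation. Section \ref{sec:lower} recalls the algorithms and proves the lower bounds. Section \ref{sec:example} constructs the problems that attain the exponent $4/3$. Section \ref{sec:rest} treats unequal block weights and the $m$-set-DR algorithm, and completes the classification.

\section{Preliminaries\label{sec:prelim}}

Let $m\geq2$. We write $P_{i}$ for the metric projection onto $C_{i}$ and set
\[
N_{i}:=\Id-P_{i},\qquad R_{i}:=2P_{i}-\Id,\qquad T_{i,j}:=\tfrac12(\Id+R_{j}R_{i}).
\]
The following facts are standard, see \cite{bc11}. All these operators are nonexpansive, and
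\begin{equation}
\ip{N_{i}x}{P_{i}x-y}\geq0\quad\text{for all }x\in\HH,\ y\in C_{i}.\label{eq:proj}
\end{equation}
The function $d(\cdot,C_{i})^{2}$ is convex with gradient $2N_{i}$, and for all $x,y\in\HH$,
\begin{equation}
0\leq d(y,C_{i})^{2}-d(x,C_{i})^{2}-2\ip{N_{i}x}{y-x}\leq\nm{y-x}^{2}.\label{eq:smooth}
\end{equation}
If $C_{i}$ is a cone, then $P_{i}$ is positively homogeneous, and $N_{i}x$ lies in the polar cone of $C_{i}$ and is orthogonal to $P_{i}x$. We denote closed balls by $B(o,\varepsilon)$.

\begin{defn}
A \emph{step} from $i$ to $j$ at $x$ is an evaluation of $T_{i,j}x$. Its \emph{data} are
\[
a:=P_{i}x,\quad n:=N_{i}x,\quad b:=P_{j}R_{i}x,\quad n':=N_{j}R_{i}x,\quad r:=x-T_{i,j}x.
\]
\end{defn}

\begin{lem}\label{lem:step}
The data of a step satisfy $T_{i,j}x=b+n$ and $r=a-b=n+n'$. For every $o\in\HH$,
\begin{equation}
\nm{x-o}^{2}-\nm{T_{i,j}x-o}^{2}=\nm{r}^{2}+2\ip{n}{a-o}+2\ip{n'}{b-o}.\label{eq:step}
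\end{equation}
If $B(o,\varepsilon)\subseteq C_{i}\cap C_{j}$ with $\varepsilon\geq0$, this quantity is at least $\nm{r}^{2}+2\varepsilon(\nm{n}+\nm{n'})$. If $C_{i}$ and $C_{j}$ are cones, then $\ip{r}{x}=\nm{r}^{2}$.
\end{lem}

\begin{proof}
The first formulas follow from $x=a+n$ and $R_{i}x=a-n=b+n'$. The left-hand side of (\ref{eq:step}) is $\nm{r}^{2}+2\ip{r}{b+n-o}$, and
\[
\ip{r}{b+n-o}=\ip{n+n'}{b-o}+\ip{a-b}{n}=\ip{n}{a-o}+\ip{n'}{b-o}.
\]
Applying (\ref{eq:proj}) to the points of the ball gives $\ip{n}{a-o}\geq\varepsilon\nm{n}$ and $\ip{n'}{b-o}\geq\varepsilon\nm{n'}$. For cones and $o=0$ both inner products vanish.
\end{proof}

\section{Lower bounds for String-Averaging and Block-Iterative Douglas-Rachford\label{sec:lower}}

\subsection{The algorithms}

Let $I_{t}=(i_{1}^{t},\ldots,i_{\gamma(t)}^{t})$, $t=1,\ldots,M$, be tuples that cover $I$, each consisting of $\gamma(t)\geq2$ distinct indices. Put $i_{\gamma(t)+1}^{t}:=i_{1}^{t}$. The tuples are called strings in the first algorithm and blocks in the second. They are \emph{connected} if $I$ cannot be split into two nonempty parts so that each tuple lies in one part.

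Each of the three algorithms of \cite{cm16} starts at an arbitrary $x^{0}\in\HH$ and iterates $x^{k+1}=Ux^{k}$. In each sum below the weights are positive and add up to $1$.

\medskip
\noindent\textbf{Algorithm 1 (SA-DR).}
\[
U:=\sum_{t=1}^{M}w_{t}S_{t},\qquad S_{t}:=T_{i_{\gamma(t)}^{t},i_{1}^{t}}\cdots T_{i_{2}^{t},i_{3}^{t}}T_{i_{1}^{t},i_{2}^{t}}.
\]
\textbf{Algorithm 2 (BI-DR, one sweep per iteration).}
\[
U:=Q_{M}\cdots Q_{2}Q_{1},\qquad Q_{t}:=\sum_{\ell=1}^{\gamma(t)}w_{\ell}^{t}T_{i_{\ell}^{t},i_{\ell+1}^{t}}.
\]
\textbf{Algorithm 3 ($m$-set-DR).}
\[
U:=\sum_{j=2}^{m}\frac{w_{j}}{2}(\Id+R_{j}\cdots R_{2}R_{1}).
\]

A \emph{scheme} is one of these algorithms with a fixed choice of $m$, tuples and weights. The letters $c$ and $K$ denote positive constants that depend only on the scheme and may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are of the same kind.

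\begin{defn}
For $C\neq\emptyset$ and $x\notin C$, the \emph{halving time} $h(x)$ is the least $k$ with $d(U^{k}x,C)\leq\frac12d(x,C)$, or $\infty$ if there is none. A scheme has \emph{exponent} $p$ if both of the following hold.
\begin{enumerate}
\item $h(x)\geq c\kappa(x)^{p}$ for every CFP with $C\neq\emptyset$ and every $x\notin C$.
\item $h(x)\leq K\kappa(x)^{p}$ along some sequence of CFPs with $\operatorname{int}C\neq\emptyset$ and of points $x$ with $\kappa(x)\rightarrow\infty$.
\end{enumerate}
\end{defn}

In Algorithms 1 and 2, the evaluation of $Ux$ consists of finitely many steps $s$. Let $x_{s}$ be the point at which $s$ is taken and let $r_{s},n_{s},n_{s}'$ be its data. Let $\omega_{s}$ be its weight, namely $w_{t}$ in Algorithm 1 and $w_{\ell}^{t}$ in Algorithm 2. Define
\[
\rho(x):=\Big(\sum_{s}\omega_{s}\nm{r_{s}}^{2}\Big)^{1/2}.
\]

\begin{lem}\label{lem:sweep}
For Algorithms 1 and 2 we have $x-Ux=\sum_{s}\omega_{s}r_{s}$ and
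\begin{equation}
\nm{x_{s}-x}\leq K\rho(x),\qquad\delta(x)\leq K\sum_{s}(\nm{n_{s}}+\nm{n_{s}'}).\label{eq:near}
\end{equation}
If $B(o,\varepsilon)\subseteq C$ with $\varepsilon\geq0$, then
\begin{equation}
\nm{x-o}^{2}-\nm{Ux-o}^{2}\geq\rho(x)^{2}+c\varepsilon\delta(x).\label{eq:fejer}
\end{equation}
\end{lem}

\begin{proof}
The formula for $x-Ux$ follows by telescoping. Likewise, $x-x_{s}$ is a combination of the vectors $r$ of earlier steps with coefficients in $[0,1]$. Every $i$ is the first index of some step $s$, so $d(x,C_{i})\leq\nm{x-x_{s}}+\nm{n_{s}}$. Since $r=n+n'$ in every step, (\ref{eq:near}) follows. For (\ref{eq:fejer}), add the inequalities of Lemma \ref{lem:step} along compositions, use convexity of $\nm{\cdot-o}^{2}$ at each average, and apply (\ref{eq:near}).
\end{proof}

\subsection{Proofs of the lower bounds}

A \emph{cycle operator} $F$ of a tuple $(i_{1},\ldots,i_{\gamma})$ is either its string operator, or its block operator with all weights equal to $1/\gamma$. Its \emph{depth} $L=L(F)$ is $\gamma$ in the first case and $1$ in the second. Put $\omega:=L/\gamma$.

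Given $x$, set $x_{1}:=x$. For $\ell=1,\ldots,\gamma$, let $x_{\ell+1}:=T_{i_{\ell},i_{\ell+1}}x_{\ell}$ for a string and $x_{\ell+1}:=x$ for a block. Let $a_{\ell},n_{\ell},b_{\ell},n_{\ell}',r_{\ell}$ be the data of the step from $i_{\ell}$ to $i_{\ell+1}$ at $x_{\ell}$. Put also $a_{\gamma+1}:=P_{i_{1}}x_{\gamma+1}$ and $n_{\gamma+1}:=N_{i_{1}}x_{\gamma+1}$, and define
\[
v_{\ell}:=n_{\ell}-n_{\ell+1},\qquad\rho_{F}^{2}:=\omega\sum_{\ell=1}^{\gamma}\nm{r_{\ell}}^{2},\qquad\sigma_{F}^{2}:=\omega\sum_{\ell=1}^{\gamma}\nm{v_{\ell}}^{2}.
\]

\begin{lem}\label{lem:cycle}
For every cycle operator $F$ and all $x,o\in\HH$,
\begin{align}
\nm{Fx-o}^{2} & \leq\nm{x-o}^{2}-\rho_{F}^{2}+2\delta(o)\sqrt{L}\,(\rho_{F}+2\sigma_{F}),\label{eq:gain}\\
\sigma_{F}^{2} & \leq2\omega\sum_{\ell=1}^{\gamma}\ip{N_{j_{\ell}}x}{r_{\ell}},\label{eq:sigma}
\end{align}
where $j_{\ell}=i_{1}$ for a string and $j_{\ell}=i_{\ell+1}$ for a block.
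\end{lem}

\begin{proof}
Let $c_{\ell}:=P_{i_{\ell}}o-o$, so that $\nm{c_{\ell}}\leq\delta(o)$ and $c_{\gamma+1}=c_{1}$. By (\ref{eq:proj}),
\[
\ip{n_{\ell}}{a_{\ell}-o}\geq\ip{n_{\ell}}{c_{\ell}},\qquad\ip{n_{\ell}'}{b_{\ell}-o}\geq\ip{r_{\ell}-n_{\ell}}{c_{\ell+1}}.
\]
We sum (\ref{eq:step}), using telescoping for a string and convexity for a block, and obtain
\[
\nm{x-o}^{2}-\nm{Fx-o}^{2}\geq\rho_{F}^{2}+2\omega\sum_{\ell=1}^{\gamma}\ip{r_{\ell}}{c_{\ell+1}}+2\omega\sum_{\ell=1}^{\gamma}\ip{n_{\ell}}{c_{\ell}-c_{\ell+1}}.
\]
Because $c_{\gamma+1}=c_{1}$, summation by parts turns the last sum into $-\sum_{\ell}\ip{v_{\ell}}{c_{\ell+1}-c_{1}}$. The Cauchy-Schwarz inequality gives $\omega\sum_{\ell}\nm{r_{\ell}}\leq\sqrt{L}\rho_{F}$ and $\omega\sum_{\ell}\nm{v_{\ell}}\leq\sqrt{L}\sigma_{F}$. This proves (\ref{eq:gain}).

Next, $b_{\ell}\in C_{i_{\ell+1}}$, so $\ip{n_{\ell+1}}{a_{\ell+1}-b_{\ell}}\geq0$. We combine this with
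\[
\nm{v_{\ell}}^{2}=\nm{n_{\ell}}^{2}-\nm{n_{\ell+1}}^{2}-2\ip{n_{\ell+1}}{v_{\ell}}.
\]
For a string, $b_{\ell}+n_{\ell}=x_{\ell+1}=a_{\ell+1}+n_{\ell+1}$, so $a_{\ell+1}-b_{\ell}=v_{\ell}$. Summing over $\ell$ yields
\begin{equation}
\sigma_{F}^{2}\leq d(x,C_{i_{1}})^{2}-d(Fx,C_{i_{1}})^{2}.\label{eq:bt}
\end{equation}
By (\ref{eq:smooth}) the right-hand side is at most $2\ip{N_{i_{1}}x}{x-Fx}$, which is (\ref{eq:sigma}). For a block, $a_{\ell+1}-b_{\ell}=v_{\ell}+r_{\ell}$, so $-\ip{n_{\ell+1}}{v_{\ell}}\leq\ip{n_{\ell+1}}{r_{\ell}}$. Summing over $\ell$ and using $n_{\gamma+1}=n_{1}$ gives (\ref{eq:sigma}) again.
\end{proof}

The first theorem covers SA-DR, and BI-DR with equal weights in each block. The tuples, and the weights of the strings, may change at every iteration in any manner.

\begin{thm}\label{thm:34}
Let $C_{1},\ldots,C_{m}$ be nonempty closed convex sets, possibly with empty intersection. Let $x^{k+1}=\sum_{t}w_{t}^{k}F_{t}^{k}x^{k}$, where each sum is a finite convex combination of cycle operators, and put $L_{k}:=\sum_{j<k}\sum_{t}w_{t}^{j}L(F_{t}^{j})$. Then
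\begin{equation}
\nm{x^{k}-x^{0}}\leq6\,\delta(x^{0})L_{k}^{3/4}.\label{eq:34}
\end{equation}
In particular, if $C\neq\emptyset$, $x^{0}\notin C$ and $d(x^{k},C)\leq\frac12d(x^{0},C)$, then $L_{k}\geq(\kappa(x^{0})/12)^{4/3}$.
\end{thm}

\begin{proof}
If $\delta(x^{0})=0$, the sequence is constant. Otherwise translate and rescale so that $x^{0}=0$ and $\delta(x^{0})=1$. For a cycle operator $F$ and a point $x$, write $A:=\nm{x}+1$ and $\rho_{F}=\sqrt{L}\phi$. Since $\nm{N_{j}x}\leq A$ for all $j$, (\ref{eq:sigma}) gives $\sigma_{F}^{2}\leq2LA\phi$. Hence, by (\ref{eq:gain}),
\begin{align*}
\nm{Fx}^{2}-\nm{x}^{2} & \leq L\left(2\phi-\tfrac12\phi^{2}\right)+L\left(4\sqrt{2A\phi}-\tfrac12\phi^{2}\right)\\
 & \leq2L+6LA^{2/3}\leq8LA^{2/3},
\end{align*}
because the two brackets are largest at $\phi=2$ and $\phi=2A^{1/3}$, respectively.

Let $k\geq1$ and $\Lambda:=\max_{j\leq k}\nm{x^{j}}$. Convexity of $\nm{\cdot}^{2}$ and summation give $\Lambda^{2}\leq8L_{k}(\Lambda+1)^{2/3}$. If $\Lambda\leq6$, then (\ref{eq:34}) holds because $L_{k}\geq1$. If $\Lambda>6$, then $\Lambda^{4/3}\leq8(7/6)^{2/3}L_{k}\leq9L_{k}$, and $9^{3/4}<6$. The last assertion follows from $d(x^{k},C)\geq d(x^{0},C)-\nm{x^{k}-x^{0}}$.
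\end{proof}

The number $L_{k}$ is at most the number of steps performed one after another when all strings, and all pairs of a block, are processed in parallel. Monitoring the shadows $P_{i}x^{k}$ does not improve the exponent, since $\nm{P_{i}x^{k}-x^{0}}\leq\nm{x^{k}-x^{0}}+\delta(x^{0})$.

\begin{thm}\label{thm:connected}
Consider an SA-DR scheme with connected strings, or a BI-DR scheme with a single block and equal weights. For all nonempty closed convex sets $C_{1},\ldots,C_{m}$ and all $x^{0}\in\HH$,
\[
\nm{x^{k}-x^{0}}\leq K\delta(x^{0})\sqrt{k}.
\]
In particular, $h(x)\geq c\kappa(x)^{2}$ whenever $C\neq\emptyset$ and $x\notin C$.
\end{thm}

\begin{proof}
In both cases $U=\sum_{t}w_{t}F_{t}$, with cycle operators of connected tuples. Fix $x$, and write $\rho^{2}=\rho(x)^{2}=\sum_{t}w_{t}\rho_{F_{t}}^{2}$ and $\sigma^{2}:=\sum_{t}w_{t}\sigma_{F_{t}}^{2}$. For consecutive indices of a tuple, $N_{i_{\ell}}x-N_{i_{\ell+1}}x$ differs from $v_{\ell}$ by at most $\nm{x_{\ell}-x}+\nm{x_{\ell+1}-x}\leq K\rho$. By connectedness,
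\[
\nm{N_{i}x-N_{1}x}\leq K(\rho+\sigma)\quad\text{for all }i\in I.
\]
Replace each $N_{j_{\ell}}x$ in (\ref{eq:sigma}) by $N_{1}x$ and average over $t$. This gives
\[
\sigma^{2}\leq2\ip{N_{1}x}{x-Ux}+K\rho(\rho+\sigma).
\]
Now use (\ref{eq:smooth}), the bound $\nm{x-Ux}\leq K\rho$, and $K\rho\sigma\leq\frac12\sigma^{2}+\frac12K^{2}\rho^{2}$. For some constant $K_{1}$ we get
\[
d(Ux,C_{1})^{2}\leq d(x,C_{1})^{2}-\tfrac12\sigma^{2}+K_{1}\rho^{2}.
\]
Let $\Phi(x):=\nm{x-x^{0}}^{2}+d(x,C_{1})^{2}/(2K_{1})$. Adding (\ref{eq:gain}) with $o=x^{0}$, averaged over $t$, we find
\[
\Phi(Ux)-\Phi(x)\leq-\frac{\rho^{2}}{2}-\frac{\sigma^{2}}{4K_{1}}+K\delta(x^{0})(\rho+\sigma)\leq K\delta(x^{0})^{2}.
\]
Since $\Phi(x^{0})\leq K\delta(x^{0})^{2}$, the theorem follows.
\end{proof}

\subsection{Special cases\label{sub:special}}

For comparison we record the bounds for the two ingredients of SA-DR. The first is elementary, and the second follows from it by the observation of \cite{bt14} mentioned in the introduction.

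\begin{prop}\label{prop:parents}
Define $L_{k}$ as in Theorem \ref{thm:34}, giving depth $\gamma$ to a composition of $\gamma$ projections.
\begin{enumerate}
\item If each iteration applies a convex combination of compositions of the $P_{i}$, as in SAP and in BIP without over-relaxation, then $\nm{x^{k}-x^{0}}\leq\delta(x^{0})\sqrt{L_{k}}$.
\item If each iteration applies a convex combination of DR string operators that all begin at the index $1$, as in cyclic DR, then $\nm{x^{k}-x^{0}}\leq3\delta(x^{0})\sqrt{L_{k}}$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\delta=\delta(x^{0})$. By (\ref{eq:proj}) with $y=P_{i}x^{0}$,
\[
\nm{P_{i}x-x^{0}}^{2}-\nm{x-x^{0}}^{2}\leq-\nm{N_{i}x}^{2}+2\delta\nm{N_{i}x}\leq\delta^{2},
\]
and (i) follows by convexity. For (ii), apply the same operators to $y^{0}:=P_{1}x^{0}$. Since $T_{i,j}=P_{j}$ on $C_{i}$, the iterates $y^{k}$ stay in $C_{1}$ and all their steps are projections. Hence $\nm{y^{k}-x^{0}}^{2}\leq\delta^{2}(1+L_{k})$, while $\nm{x^{k}-y^{k}}\leq\delta$.
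\end{proof}

\begin{cor}\label{cor:gain}
Let $C\neq\emptyset$, and let $X$ be $\HH$ or a closed ball centered at a point of $C$. If an SA-DR scheme has halving time at most $h$ throughout $X\setminus C$, then the cyclic projection operator $V:=P_{m}\cdots P_{1}$ has halving time at most $Kh^{3/2}$ throughout $X\setminus C$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:34}, $\kappa(x)\leq\bar{\kappa}:=12(mh)^{3/4}$ on $X\setminus C$. The $m$ moves from $x$ to $Vx$ visit every set, so their lengths add up to at least $\delta(x)$. Each move lowers the squared distance to any point of $C$ by at least its own squared length. Thus $V$ maps $X$ into itself, and $d(Vx,C)^{2}\leq(1-1/(m\bar{\kappa}^{2}))\,d(x,C)^{2}$ on $X$.
\end{proof}

\section{Problems that attain the exponent $4/3$\label{sec:example}}

\begin{thm}\label{thm:example}
Consider an SA-DR scheme whose strings are not connected, or a BI-DR scheme with $M\geq2$ pairwise disjoint blocks. For every sufficiently small $\theta>0$ there are polyhedral cones $C_{1},\ldots,C_{m}$, in a Euclidean space of dimension at most five, such that $\operatorname{int}C\neq\emptyset$ and:
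\begin{enumerate}
\item $h(x)\leq K\theta^{-4}$ for every $x\notin C$;
\item $\kappa(\hat{x})\geq c\theta^{-3}$ for some $\hat{x}\notin C$.
\end{enumerate}
Every method in Proposition \ref{prop:parents}, started at $\hat{x}$, needs depth at least $c\theta^{-6}$ to halve the distance to $C$.
\end{thm}

The sets in one group of strings will be thin wedges. Near a certain point, every step between two of them turns the iterate in the same direction, through an angle of order $\theta^{2}$. This includes the step that closes a string. The other strings project onto a half-space, which undoes the turn and converts a fraction of order $\theta^{2}$ of it into progress toward $C$. Throughout this section $\theta$ is small in terms of the scheme.

\subsection{The sets}

Choose a nonempty $J\subsetneq I$ such that every tuple lies in $J$ or in $I\setminus J$. For BI-DR take $J=I_{1}$. Then $|J|\geq2$. Let $u_{j}$, $j\in J$, be equally spaced points on the unit circle and let $E$ be their span. We have $\sum_{j}u_{j}=0$, so
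\[
|u|_{*}:=\max_{i\neq j}\ip{u_{j}-u_{i}}{u}
\]
is a norm on $E$.

Let $Y:=\RR\times\RR\times E$, with points $\xi=(\xi_{1},\xi_{2},\xi_{3})$, and let $\HH:=Y\times\RR$, with points $x=(\xi,z)$. We identify $Y$ with $Y\times\{0\}$, and write $e_{1},e_{2},e_{z}$ for the unit vectors of the coordinates $\xi_{1},\xi_{2},z$. For $j\in J$ put
\begin{gather*}
\tau:=3\theta^{2},\qquad\alpha_{j}:=(0,1,\theta u_{j}),\qquad\beta_{j}:=\alpha_{j}+\tau e_{1},\\
D_{j}:=\{\xi\in Y\mid\ip{\alpha_{j}}{\xi}\leq0,\ \ip{\beta_{i}}{\xi}\geq0\text{ for all }i\in J\setminus\{j\}\}.
\end{gather*}
We take $C_{j}:=D_{j}\times\RR$ for $j\in J$, and $C_{i}:=W$ for $i\notin J$, where the half-space $W$ is chosen in Lemma \ref{lem:eigen}. Steps within $J$ leave $z$ unchanged, and we describe them in $Y$. Let $\xi^{\circ}:=(1,1,0)$.

\begin{lem}\label{lem:turn}
If $i,j\in J$ are distinct and $\nm{\xi-\xi^{\circ}}\leq5m\theta^{2}$, then the step from $i$ to $j$ at $\xi$ has $r=\tau(e_{2}-e_{1})+O(\theta^{3})$.
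\end{lem}

\begin{proof}
Define
\[
\lambda:=\frac{\ip{\alpha_{i}}{\xi}}{1+\theta^{2}}=1+O(\theta^{2}),\qquad\lambda':=\frac{\lambda(1+\theta^{2})-\tau\xi_{1}}{1+\theta^{2}+\tau^{2}}=\lambda-\tau+O(\theta^{4}),
\]
and put $a:=\xi-\lambda\alpha_{i}$ and $b:=\xi-2\lambda\alpha_{i}+\lambda'\beta_{i}$. Then $\lambda,\lambda'>0$ and $\ip{\alpha_{i}}{a}=\ip{\beta_{i}}{b}=0$. So $a$ is the projection of $\xi$ onto $\{\ip{\alpha_{i}}{\cdot}\leq0\}\supseteq D_{i}$, and $b$ is the projection of $2a-\xi$ onto $\{\ip{\beta_{i}}{\cdot}\geq0\}\supseteq D_{j}$. To identify them with the data of the step, it suffices to show that $a\in D_{i}$ and $b\in D_{j}$.

Both $\zeta=a$ and $\zeta=b$ satisfy $\zeta_{1}=1+O(\theta^{2})$ and $\zeta_{3}=-\theta u_{i}+O(\theta^{2})$. For $l\neq i$ we have $0<1-\ip{u_{l}}{u_{i}}\leq2$, and therefore
\[
0<\ip{\alpha_{l}-\alpha_{i}}{\zeta}=\theta^{2}(1-\ip{u_{l}}{u_{i}})+O(\theta^{3})<\tau\zeta_{1}.
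\]
Hence, for $l\neq i$,
\[
\ip{\beta_{l}}{a}=\ip{\alpha_{l}-\alpha_{i}}{a}+\tau a_{1}>0,\qquad\ip{\beta_{l}}{b}=\ip{\alpha_{l}-\alpha_{i}}{b}>0,
\]
and $\ip{\alpha_{j}}{b}=\ip{\alpha_{j}-\alpha_{i}}{b}-\tau b_{1}<0$. This proves both inclusions. Finally, $r=a-b=(\lambda-\lambda')\alpha_{i}-\lambda'\tau e_{1}$ has the stated form.
\end{proof}

\begin{lem}\label{lem:eigen}
Let $y:=(\xi^{\circ},20)$. There is a half-space
\begin{equation}
W=\{(\xi,z)\mid\ip{\nu}{\xi}+\eta z\leq0\},\quad\nu=e_{1}-e_{2}+O(\theta),\quad\eta\asymp\theta^{2},\label{eq:wall}
\end{equation}
for which $Uy=(1-\mu)y$ with $\mu\asymp\theta^{4}$. Both $\eta$ and $\mu$ are positive.
\end{lem}

\begin{proof}
Reflection in a half-space maps $\HH$ into that half-space, so every step within $I\setminus J$ is the projection $P_{W}$ onto $W$. For SA-DR, let $w\in(0,1)$ be the total weight of the strings in $J$, and let $G:=w^{-1}\sum_{I_{t}\subseteq J}w_{t}S_{t}$. Then $U=wG+(1-w)P_{W}$. For BI-DR, put $w:=1$ and $G:=Q_{1}$. Then $U=P_{W}G$. In both cases $G$ does not depend on $W$.

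A step covered by Lemma \ref{lem:turn} has length at most $5\theta^{2}$, and a string has at most $m$ steps. By induction, the lemma covers every step in the evaluation of $Gy$. Thus
\[
g:=y-Gy=\Gamma\tau(e_{2}-e_{1})+O(\theta^{3})\in Y,
\]
where $\Gamma:=w^{-1}\sum_{I_{t}\subseteq J}w_{t}\gamma(t)$ for SA-DR and $\Gamma:=1$ for BI-DR. By the last assertion of Lemma \ref{lem:step}, each of these steps satisfies
\[
\ip{r_{s}}{y}=\nm{r_{s}}^{2}+\ip{r_{s}}{y-x_{s}}=O(\theta^{4}).
\]
Also $\nm{Gy}\leq\nm{y}$, which means $\ip{g}{y}\geq\frac12\nm{g}^{2}$. Therefore $\ip{g}{y}\asymp\theta^{4}$.

We take $W=\{x\mid\ip{q}{x}\leq0\}$ for a suitable $q$. For BI-DR, let $\mu:=\ip{g}{y}/\nm{y}^{2}$ and $q:=\mu y-g$. Then $\ip{q}{y}=0$ and $Gy=(1-\mu)y+q$, so $Uy=(1-\mu)y$.

For SA-DR, consider
\[
f(\mu):=(1-w)\ip{\mu y-wg}{y}-\nm{\mu y-wg}^{2}.
\]
Since $\ip{g}{y}\asymp\nm{g}^{2}\asymp\theta^{4}$, we have $f(c\theta^{4})<0<f(K\theta^{4})$ for a small $c$, a large $K$ and all small $\theta$. Let $\mu$ be a zero of $f$ between these points, and let $q:=(\mu y-wg)/(1-w)$. The equation $f(\mu)=0$ says that $\ip{q}{y-q}=0$. Hence $P_{W}y=y-q$, and $Uy=y-wg-(1-w)q=(1-\mu)y$.

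In both cases $q$ is a positive multiple of $(\nu,\eta):=(\mu y-wg)/(w\Gamma\tau)$, which has the form (\ref{eq:wall}).
\end{proof}

\subsection{Convergence from every initial point}

The intersection of the wedges is
\begin{equation}
D:=\bigcap_{j\in J}D_{j}=\{\xi\mid-\tau\xi_{1}\leq\xi_{2}+\theta\ip{u_{j}}{\xi_{3}}\leq0\text{ for all }j\in J\}.\label{eq:D}
\end{equation}
It contains the ball $B(\xi^{*},\tau/4)$ of $Y$, where $\xi^{*}:=(1,-\tau/2,0)$. Hence $(\xi^{*},z)\in\operatorname{int}C$ when $z$ is sufficiently negative.

For $\xi\in D$, averaging the inequalities in (\ref{eq:D}) gives $-\tau\xi_{1}\leq\xi_{2}\leq0$, and subtracting them gives $|\xi_{3}|_{*}\leq3\theta\xi_{1}$. Thus $\xi_{1}\geq0$ and $\xi=\xi_{1}(e_{1}+O(\theta))$, so
\begin{equation}
\ip{\nu}{\xi}\geq\tfrac12\nm{\xi}\quad\text{for all }\xi\in D.\label{eq:nu}
\end{equation}
In particular, $z\leq0$ on $C$. Let $Z:=\{ze_{z}\mid z\geq0\}$. The next lemma shows that the steps can all be short only near $C$ or near this ray.

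\begin{lem}\label{lem:error}
For every $x\in\HH$, $\min\{d(x,C),d(x,Z)\}\leq K\theta^{-2}\rho(x)$.
\end{lem}

\begin{proof}
Write $x=(\xi,z)$ and $\Delta:=\theta^{-2}\rho(x)$, and consider the steps in the evaluation of $Ux$. For a step within $J$, the vectors $n$ and $n'$ lie in the polar cone of $D$. Since $B(\xi^{*},\tau/4)\subseteq D$,
\[
\tfrac{\tau}{4}(\nm{n}+\nm{n'})\leq-\ip{n+n'}{\xi^{*}}\leq2\nm{r}.
\]
For any other step, $n=r$ and $n'=0$. So $\nm{n}+\nm{n'}\leq K\Delta$ in all steps. By (\ref{eq:near}), $\delta(x)\leq K\Delta$, and the points $a,b\in Y$ of any step within $J$ are within $K\Delta$ of $\xi$.

We next find a point of $D$ near $\xi$. If $\zeta\in D_{j}$ and $i\neq j$, then $\ip{\alpha_{j}-\beta_{i}}{\zeta}\leq0$, that is,
\begin{equation}
\ip{u_{j}-u_{i}}{\zeta_{3}}\leq3\theta\zeta_{1}.\label{eq:edge}
\end{equation}
Take a step from $i$ to $j$ within $J$. Apply (\ref{eq:edge}) to $b\in D_{j}$ and, with the indices exchanged, to $a\in D_{i}$. Adding gives
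\[
3\theta(a_{1}+b_{1})\geq\ip{u_{i}-u_{j}}{a_{3}-b_{3}}\geq-2\nm{r},
\]
so $\xi_{1}\geq-K\Delta$. Applying (\ref{eq:edge}) to the projections of $\xi$ onto all the $D_{j}$ gives $|\xi_{3}|_{*}\leq3\theta\xi_{1}+K\Delta$.

Put $\xi_{1}':=\max\{\xi_{1},0\}$, and shrink $\xi_{3}$ radially, as little as possible, to a vector $\xi_{3}'$ with $|\xi_{3}'|_{*}\leq3\theta\xi_{1}'$. Both changes have size at most $K\Delta$. As $\delta(x)\leq K\Delta$, the point $(\xi_{1}',\xi_{2},\xi_{3}')$ violates each inequality in (\ref{eq:D}) by at most $K\Delta$. With $\xi_{1}'$ and $\xi_{3}'$ fixed, these inequalities confine the second coordinate to an interval of length $\tau\xi_{1}'-\theta|\xi_{3}'|_{*}\geq0$. Moving $\xi_{2}$ to the nearest point of this interval produces $\xi'\in D$ with $\nm{\xi-\xi'}\leq K\Delta$.

Since $d(x,W)\leq K\Delta$, we have $\ip{\nu}{\xi'}+\eta z\leq K\Delta$. If $z\geq0$, then (\ref{eq:nu}) gives $\nm{\xi'}\leq K\Delta$, and so $d(x,Z)\leq K\Delta$. If $z<0$ and $(\xi',z)\in W$, then $(\xi',z)\in C$ and we are done. In the remaining case there is $\lambda\in(0,1)$ with $\lambda\ip{\nu}{\xi'}+\eta z=0$. Then $(\lambda\xi',z)\in C$, and by (\ref{eq:nu}),
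\[
(1-\lambda)\nm{\xi'}\leq2(1-\lambda)\ip{\nu}{\xi'}=2(\ip{\nu}{\xi'}+\eta z)\leq K\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
(i) Let $d_{0}:=d(x^{0},C)>0$. By (\ref{eq:fejer}), $d(x^{k},C)$ is nonincreasing and $\sum_{k}\rho(x^{k})^{2}\leq d_{0}^{2}$. By Lemma \ref{lem:error}, some $k\leq K\theta^{-4}$ therefore satisfies
\[
\min\{d(x^{k},C),d(x^{k},Z)\}\leq d_{0}/10.
\]
If $d(x^{k},C)\leq d_{0}/10$, we are done. Otherwise $\nm{x^{k}-ze_{z}}\leq d_{0}/10$ for some $z\geq0$, and $z=d(ze_{z},C)\leq1.1d_{0}$. The point $y':=(z/20)y$ satisfies $\nm{y'-ze_{z}}=\sqrt{2}z/20\leq d_{0}/10$, so $\nm{x^{k}-y'}\leq d_{0}/5$ and $\nm{y'}\leq1.2d_{0}$. The operator $U$ is nonexpansive and positively homogeneous, so Lemma \ref{lem:eigen} gives
\[
d(x^{k+l},C)\leq\nm{x^{k+l}}\leq\nm{x^{k}-y'}+\nm{U^{l}y'}\leq0.2d_{0}+1.2(1-\mu)^{l}d_{0}.
\]
This is at most $d_{0}/2$ once $l\geq2/\mu$, and $\mu\asymp\theta^{4}$.

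(ii) Let $A:=\max_{i\neq j}(1-\ip{u_{i}}{u_{j}})^{-1}$ and $\zeta^{j}:=(-1,A\tau,-3A\theta u_{j})$ for $j\in J$. Then $\ip{\alpha_{j}}{\zeta^{j}}=0$, and for $i\neq j$,
\[
\ip{\beta_{i}}{\zeta^{j}}=\tau\big(A(1-\ip{u_{i}}{u_{j}})-1\big)\geq0.
\]
So $\zeta^{j}\in D_{j}$, and $\zeta^{j}=-e_{1}+O(\theta)$. Fix any $j\in J$ and let $\hat{x}:=(2\eta\zeta^{j},1)$. Since $\ip{\nu}{\zeta^{j}}\leq-\frac12$, we have $\hat{x}\in W$. For $i\in J$, $d(\hat{x},C_{i})\leq2\eta\nm{\zeta^{j}-\zeta^{i}}\leq K\theta^{3}$. On the other hand $d(\hat{x},C)\geq1$, because $z\leq0$ on $C$. Thus $\kappa(\hat{x})\geq c\theta^{-3}$.

The last assertion follows from (ii) and Proposition \ref{prop:parents}.
\end{proof}

The theorem shows that the exponents $3/4$ in (\ref{eq:34}) and $3/2$ in Corollary \ref{cor:gain} cannot be lowered. For the strings $(1,2)$ and $(3,4)$, the problem consists of two wedges and a repeated half-space in $\RR^{4}$, and $\hat{x}$ can be chosen in $C_{1}\cap C_{3}$. Hence the agreement between SA-DR and SAP for an initial point in the first set of every string, noted in \cite[Subsection 3.3]{cm16}, holds for the first iteration but need not persist.

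\section{The $m$-set-DR algorithm and the classification\label{sec:rest}}

When a block has unequal weights, the cancellation in Lemma \ref{lem:cycle} fails. The familiar spiral of the two-set DR algorithm for two lines, see \cite{bbnpw14}, then survives.

\begin{prop}\label{prop:one}
Every scheme of Algorithm 3 has exponent $1$. So does every BI-DR scheme with pairwise disjoint blocks in which some block has unequal weights.
\end{prop}

\begin{proof}
The operator $U$ is built by compositions and convex combinations from $\Id$ and the nonexpansive $R_{i}$, and $\nm{R_{i}x-x}\leq2\delta(x)$. Hence $\nm{U^{k}x-x}\leq k\nm{Ux-x}\leq Kk\delta(x)$, which gives $h(x)\geq c\kappa(x)$.

For the converse, consider BI-DR first. There is an index $j^{*}$ for which the weights of the step into $j^{*}$ and the step out of $j^{*}$ differ, by $\chi\neq0$ say. Identify $\RR^{2}$ with $\mathbb{C}$. For $0<\theta\leq\varepsilon\leq1/10$, let $C_{j^{*}}$ be the closed strip of half-width $\varepsilon\theta$ around the line $e^{\mathrm{i}\theta}\RR$. Let all other sets be the closed strip of the same half-width around $\RR$. Then $B(0,\varepsilon\theta)\subseteq C\subseteq B(0,1/2)$. The point $x^{0}:=1$ has $d(x^{0},C)\geq1/2$ and $\kappa(x^{0})\geq1/(2\theta)$.

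If the strips were replaced by their central lines, $U$ would be multiplication by $1+\mathrm{i}\chi\theta+O(\theta^{2})$. This replacement changes each reflection by at most $2\varepsilon\theta$. The unit disc is invariant under $U$, so
\[
|U^{l}x-e^{\mathrm{i}\chi\theta l}x|\leq Kl\varepsilon\theta\quad\text{for }|x|\leq1.
\]
Let $l_{0}:=\lceil2\pi/(|\chi|\theta)\rceil$. Fix $\varepsilon$, depending only on the scheme, so that this error is at most $1/100$ for $l\leq l_{0}$.

Suppose that $|x^{k}|>1/4$ and that $\theta$ is small. For at least half of the indices $0\leq l<l_{0}$, the imaginary part of $e^{\mathrm{i}\chi\theta l}x^{k}$ has modulus at least $1/8$, and then $\delta(x^{k+l})\geq1/10$. By (\ref{eq:fejer}) for the ball $B(0,\varepsilon\theta)$,
\[
|x^{k}|^{2}-|x^{k+l_{0}}|^{2}\geq c\varepsilon\theta l_{0}\geq c.
\]
Thus $|x^{k}|\leq1/4$ for some $k\leq Kl_{0}$, and $h(x^{0})\leq K/\theta\leq K\kappa(x^{0})$.

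For Algorithm 3, take the same two strips as $C_{1}$ and $C_{2}$, with $j^{*}=2$, and let all other sets be $\RR^{2}$. Then $U=T_{1,2}$, and the same proof applies with $\chi=1$ and with Lemma \ref{lem:step} in place of (\ref{eq:fejer}).
\end{proof}

\begin{thm}\label{thm:all}
For strings and blocks with at least two indices, the exponents of the schemes are as follows.
\begin{center}
\upshape
\begin{tabular}{llc}
\hline
Algorithm & Structure & Exponent\\
\hline
SA-DR & connected strings, any weights & $2$\\
SA-DR & strings not connected, any weights & $4/3$\\
BI-DR & one block, equal weights & $2$\\
BI-DR & $M\geq2$ disjoint blocks, equal weights in each & $4/3$\\
BI-DR & disjoint blocks, unequal weights in some block & $1$\\
$m$-set-DR & any weights & $1$\\
\hline
\end{tabular}
\end{center}
\end{thm}

\begin{proof}
The entries $1$ are Proposition \ref{prop:one}. The entries $4/3$ follow from Theorem \ref{thm:34}, since $k$ iterations have total depth at most $mk$, and from Theorem \ref{thm:example}. The lower bounds for the entries $2$ are Theorem \ref{thm:connected}.

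To see that the exponent $2$ is attained, let $0<\theta\leq1$ and take, in $\RR^{2}$,
\[
C_{1}:=\{\xi\mid\theta\xi_{1}+\xi_{2}\leq0\},\qquad C_{i}:=\{\xi\mid\theta\xi_{1}-\xi_{2}\leq0\}\quad(i\geq2).
\]
The point $x^{0}:=(1,0)$ has $d(x^{0},C)=1$ and $\kappa(x^{0})\geq1/\theta$. We have $B(o,\theta/2)\subseteq C$ for $o:=(-1,0)$. Decreasing the first coordinate shows that $d(x,C)\leq2\delta(x)/\theta$ for all $x$. As long as $d(x^{k},C)>1/2$, inequality (\ref{eq:fejer}) therefore lowers $\nm{x^{k}-o}^{2}$ by at least $c\theta^{2}$ per iteration. Hence $h(x^{0})\leq K\theta^{-2}\leq K\kappa(x^{0})^{2}$.
\end{proof}

For BI-DR with overlapping blocks and equal weights in each block, Theorem \ref{thm:34} still gives a lower bound of order $\kappa^{4/3}$. We have not classified schemes with overlapping blocks.

\end{document}
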